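# How Much Can Intermediate Rewards Help? A Tight Trade-off Between Horizon, Memory and Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai et al. (2022) showed that rewarding subgoals that cannot be revisited reduces the number of value iterations from the distance $D$ to the goal to the spacing $h$ between subgoals. We determine what intermediate rewards can achieve in arbitrary deterministic environments. The designer may attach rewards of any sign and size to a fraction $1/h$ of the correct moves and a fraction $\varepsilon\le 1/2$ of the mistakes, use $M$ memory states, and choose the discount factor. For $\ln D\le h\le D$, the best achievable horizon is, in the worst case,

$$\widetilde\Theta\Big(h+\frac{D}{M\,(D/h)^{2\varepsilon}}\Big).$$

Our construction works in every environment and yields exact shortest paths. The lower bound covers every design within the budget. In particular, memoryless rewards always give a polynomial speedup for fixed $\varepsilon>0$, but matching one-way subgoals can require flagging half of all mistakes. We also prove lower bounds for early-stopped value iteration and for environments with two actions.

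## 1. Introduction

Rewarding subgoals is a standard remedy for long horizons in goal-reaching reinforcement learning (RL). Two extremes are understood. A terminal reward must be propagated across the whole distance to the goal. Potential-based shaping with the optimal value function (Ng et al., 1999) makes one step of lookahead sufficient, but generally needs feedback at every state.

Zhai et al. (2022) analyzed a case between these extremes, in which the environment supplies *one-way* subgoals. With a single route through the subgoals, they obtain a speedup and a shortest path. With several routes, their speedup can cost the shortest path. They leave revisitable subgoals, negative rewards and unequal rewards open. We allow all three and find the best possible worst-case speedup.

### 1.1 Motivating Examples

Consider a corridor of length $D$ with a reward every $h$ steps. If a door closes behind the agent at each reward, looking $h$ steps ahead is enough. If the agent can step backward, it can collect one reward forever, but a penalty on the reverse step repairs this.

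Now add chutes that carry the agent backward by many different distances. An agent that has just collected a reward prefers any chute that lands just before an earlier one. The designer can penalize chutes, or can remember which rewards were paid, as a game does when it removes a collected key. The designer can also make later rewards exponentially larger, but then early decisions depend on exponentially small value differences. This leads to our question:

> *How short a horizon can a given amount of feedback and memory buy?*

### 1.2 Our Formulation and Main Results

An $(h,\varepsilon,M)$-design observes at most a fraction $1/h$ of the correct moves and a fraction $\varepsilon$ of the mistakes, and has $M$ memory states. Its *horizon* $T$ is the number of value iterations after which discounting has brought the error below the action gap. For $h=\lceil\ln D\rceil$, our result gives the following values up to logarithmic factors.

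| Resources | Best worst-case horizon |
|---|---|
| Memoryless subgoal rewards | $D$ |
| Subgoal rewards and $M$ memory states | $1+D/M$ |
| Subgoal rewards and a fraction $\varepsilon$ of mistakes flagged | $D^{1-2\varepsilon}$ |
| Both | $1+D^{1-2\varepsilon}/M$ |

**Our Contributions.**

1. We construct a design attaining the trade-off in every environment. It has bounded rewards and an inverse-polynomial action gap, and it yields shortest paths (Theorem 4.1).
2. We prove a matching lower bound for all rewards, memory updates and discount factors (Theorem 4.2).
3. We prove that an early-stopped iterate can be correct only with a correspondingly small relative margin (Theorem 4.4).
4. With two actions and a single budget for all rewards, we show that the factor $M$ is still optimal, and that the exponent $1-2\varepsilon$ is optimal up to $O(\varepsilon^2)$ (Theorems 4.5 and 4.6).

### 1.3 Organization of this Paper

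Sections 2 and 3 give the model. Section 4 states the results, Section 5 discusses shortest paths, and Section 6 covers earlier work and limitations. Full proofs are in the appendices.

## 2. Background and Problem Formulation

### 2.1 Assumptions of the MDP

An *environment* has a finite state set $\mathcal S$, terminal states $\mathcal S_T$ and an initial state $s_0$. Each nonterminal state has a finite set of actions, and the *move* $(s,a)$ leads deterministically to $s_a$. Let $d(s)<\infty$ be the distance from $s$ to $\mathcal S_T$. The *depth* is $D=\max_s d(s)$.

A move is *correct* if $d(s_a)=d(s)-1$. Otherwise it is a *mistake*, and $d(s_a)\ge d(s)$.

Throughout, $c,C>0$ denote absolute constants that may change between statements. "Large $D$" means that $D$ exceeds an absolute constant.

### 2.2 Value Iteration

For a reward $r$ and discount $\gamma\in(0,1)$, synchronous value iteration (SVI) is

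$$Q_k(s,a)=r(s,a)+\gamma V_k(s_a),\qquad V_{k+1}(s)=\max_a Q_k(s,a),$$

with value zero at terminal states. We write $V^*,Q^*$ for the limits and $\|\cdot\|$ for the maximum norm. From $V_0=0$, contraction gives

$$\|Q_k-Q^*\|\le\gamma^{k+1}\|V^*\|. \tag{2.1}$$

## 3. Intermediate Rewards and Their Horizon

### 3.1 Reward Designs

**Definition 3.1 (Design).** A *design* consists of a discount $\gamma$, a finite memory with initial value $m_0$, and a set of moves called *events*.

- An event $(s,a)$ taken with memory $m$ pays an arbitrary real reward $r(m,s,a)$. It updates the memory by an arbitrary function of $(m,s,a)$.
- Every other move pays zero and leaves the memory unchanged.
- Moves into $\mathcal S_T$ are always events and are not charged to any budget.

An *$(h,\varepsilon,M)$-design* has at most $M$ memory states. Its charged events make up at most a fraction $1/h$ of the correct moves and at most a fraction $\varepsilon$ of the mistakes. A mistake that is an event is *flagged*.

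All value functions below are defined on the product states $(s,m)$.

**Definition 3.2 (Horizon).** A design is *correct with gap $\Delta>0$* if every mistake has $Q^*\le V^*-\Delta$ at every product state reachable from $(s_0,m_0)$ by correct moves. Its *horizon* is

$$T=\max\Big\{0,\ \log_{1/\gamma}\frac{2\|V^*\|}{\Delta}\Big\}.$$

By (2.1), after any $k\ge T$ iterations from zero, the greedy policy follows a shortest path from $s_0$.

### 3.2 The Interpretation of the Model

A design is a reward machine (Toro Icarte et al., 2022) that observes few moves. The case $M=1$ is an ordinary Markov reward. A sequence of $N$ one-time subgoals in a fixed order uses $N+1$ memory states.

The horizon recovers the complexities of Zhai et al. With only a positive terminal reward, $\gamma=1/2$ gives $T\le D+1$. If $d(s_0)=D$ and $s_0$ has a mistake, then $T\ge D-1$ for every $\gamma$. In their single-path setting, equal rewards at most $h$ steps apart and $\gamma=1/2$ give $T\le h+2$.

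Once unequal rewards are allowed, the first iteration at which the greedy policy is right is no longer informative on its own. Take $\gamma=1/4$ and pay $16^{-d(s_a)}$ on correct moves with $h\mid d(s_a)$. Summing two geometric series shows that, for $k\ge h$, every mistake has at most $4/9$ of the value of a correct move. This holds in every environment, but the margins are $2^{-\Omega(D)}$ times the largest value.

The horizon charges for this loss of precision. It also satisfies

$$T\le\frac1{1-\gamma}\,\max\Big\{0,\ \ln\frac{2\|V^*\|}{\Delta}\Big\}.$$

Thus, when $\|V^*\|/\Delta$ is polynomial in $D$, our lower bounds apply to $1/(1-\gamma)$ up to a logarithm.

## 4. Main Results

### 4.1 Intermediate Rewards in Arbitrary Environments

**Theorem 4.1 (Construction).** Fix an environment of depth $D$, integers $1\le h\le D$ and $M\ge1$, and $\varepsilon\in[0,1/2]$. Put $L=\lceil\log_2(2D/h)\rceil$. There is a positive integer

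$$B\le h+16L^2\,\frac hM\Big(\frac Dh\Big)^{1-2\varepsilon}$$

such that, for every $\gamma\in(0,1)$, some correct $(h,\varepsilon,M)$-design has

$$|r|\le1,\qquad 0\le V^*\le1,\qquad \Delta=(1-\gamma)\gamma^B.$$

The same design is correct from every initial state, given the appropriate initial memory. If $\varepsilon=0$, then $B\le h+4D/M$.

Taking $\gamma=1/2$ gives $T\le B+2$. Taking $\gamma=B/(B+1)$ gives $\Delta\ge 1/(e(B+1))$ and $T=O(B\log(2B))$.

The proof (Appendix A.1) compresses distance to the goal into a rank with few values, such that most mistakes do not raise the rank. The remaining mistakes are flagged. The high part of the rank is stored in memory, and the low part determines the value.

### 4.2 A Matching Lower Bound

**Theorem 4.2 (Lower Bound).** For large $D$ and $\ln D\le h\le D$, there is an environment with $D+1$ states and depth $D$ with the following property. For all $\varepsilon\in[0,1/2]$ and $M\ge 1$, every correct $(h,\varepsilon,M)$-design has

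$$T\ge\frac{c}{\ln D}\Big[h+\frac hM\Big(\frac Dh\Big)^{1-2\varepsilon}\Big].$$

The environment is a corridor whose chutes are spread evenly over all length scales. We group its states by memory content and approximate value. Two unflagged chutes cannot lead from the vicinity of one state to an earlier state in the same group, because the agent would gain by taking them. A Lagrange interpolation identity then bounds the number of groups from below, with the sharp constant in the exponent. The details are in Appendices A.2 and A.3.

**Corollary 4.3 (The Trade-off).** Let $T^*$ be the supremum, over environments of depth $D$, of the infimum of $T$ over correct $(h,\varepsilon,M)$-designs. For large $D$, integers $\ln D\le h\le D$ and $M\ge1$, and $\varepsilon\in[0,1/2]$,

$$\frac{c}{\ln D}\,F\le T^*\le C(\ln D)^2F,\qquad F=h+\frac{D}{M(D/h)^{2\varepsilon}}.$$

### 4.3 Stopping Value Iteration Early

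The next theorem concerns the iterates themselves. It assumes nothing about their limit.

**Theorem 4.4 (Early Stopping).** For large $D$, there is an environment of depth $D$ with the following property. Take any $(h,\varepsilon,M)$-design with $h\ge\ln D$ and $\varepsilon\le1/2$, any initialization, and any $k$. Suppose that both $Q_k$ and $Q_{k+1}$ rank the correct move at least $\Delta>0$ above every mistake along the shortest path from $(s_0,m_0)$. Then

$$M\big(1+\|V_k\|/\Delta\big)\ge cD^{1-2\varepsilon}.$$

In particular, if $V_0=0$ and $|r|\le1$, then $M(1+k/\Delta)\ge cD^{1-2\varepsilon}$.

For $h=\lceil\ln D\rceil$, Theorem 4.1 with $\gamma=B/(B+1)$ attains the first bound up to logarithms whenever $M\le D^{1-2\varepsilon}$.

### 4.4 Environments with Two Actions

The environments above have many actions, and correct moves and mistakes have separate budgets. The next two theorems use at most two actions per state and count all events together.

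**Theorem 4.5 (Speedup Equals Memory).** For large $D$, put $L=\lceil\log_2D\rceil$. There is a two-action environment with $D+1$ states and depth $D$ in which every correct design with $M$ memory states and at most $D/L^2$ charged events has

$$T\ge cD/M-3L.$$

Theorem 4.1 with $h=L^2$ and $\varepsilon=0$ meets this budget with $T\le4D/M+L^2+2$. Hence the optimal horizon is $\Theta(D/M)$ for all $M\le D/L^2$.

**Theorem 4.6 (Markov Rewards).** For large $D$ and $0<\varepsilon\le1/4$, there is an environment of depth $D$, with at most two actions per state, that has the following property. Suppose a design has $M=1$, has gap $\Delta$ at every state, and has at most $\varepsilon$ times as many charged events as the environment has mistakes. Then

$$T+1\ge cD^{1-2\varepsilon-8\varepsilon^2}.$$

This environment has at most three times as many correct moves as mistakes. For fixed $\varepsilon$, apply Theorem 4.1 with $h=\lceil\ln D\rceil$ and flagging rate $\varepsilon-3/h$. This meets the same budget with $T=\widetilde O(D^{1-2\varepsilon})$.

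## 5. Connections to Finding the Shortest Path

**Shortest paths need not be sacrificed.** Theorem 4.1 gives exact shortest paths however many routes lead to the goal. Conversely, in the corridors of Theorems 4.2 and 4.5, a deterministic memoryless policy reaches the goal only if it never makes a mistake. So for Markov rewards, accepting longer paths does not improve the worst-case horizon.

**Recovery from mistakes.** In our construction, an optimal policy reaches the goal from every product state, including those entered during exploration. After its first event, it follows a shortest path.

**Local mistakes.** The one-way rate needs no memory when mistakes lose little progress. For example, if every move can be undone in one step, the next proposition applies with $b=1$.

**Proposition 5.1.** Suppose $d(s_a)\le d(s)+b$ for every move. For every integer $2\le h\le D$, there is a correct $(h/2,\,2b/h,\,1)$-design with $T\le h+2$.

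## 6. Related Works and Discussion

### 6.1 Related Works

**Intermediate rewards.** Our setting and the distinction between correct and incorrect moves follow Zhai et al. (2022). Laud and DeJong (2003) explain shaping through a reward horizon. Laidlaw et al. (2023) define a different, rollout-based horizon that predicts the effects of shaping. Gupta et al. (2022) bound sample complexity given an approximate value function. These works evaluate given feedback, while we optimize over all feedback within a budget.

**Reward design.** The closest formulations are those of Devidze et al. (2021), who optimize informativeness under a sparsity constraint, and Sowerby et al. (2022), who optimize the action gap and the discount factor by linear programming. The latter observe numerically that increasing and jagged reward profiles help. Zhou et al. (2024) use exponentially separated tiers of rewards. Jinnai et al. (2019) study adding options, rather than rewards, to reduce the number of value iterations. We know of no earlier tight worst-case relation between sparsity and horizon, with or without memory.

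**Sources of the techniques.** Lemma B.1 is a randomized version of the digit-deletion argument for reducing graph depth (Erdős et al., 1975; Valiant, 1977). Graphs that resist depth reduction were built by Erdős et al. and Schnitger (1983), and harmonic edge lengths appear in Alwen et al. (2017). Depth robustness alone does not handle memory, because values at different memory states need not be comparable. We use a bound on two-step connections instead (Lemma B.3).

The weights in Lemma B.2 are Kerov's (1993) transition probabilities. The lemma is a discrete relative of the Stein–Weiss (1959) formula for the Hilbert transform of a set. Recovering rewards from a prescribed value function follows Ng et al. (1999).

### 6.2 Discussion

Memory and flagged mistakes have different computational effects. Memory divides the horizon by $M$, but it also multiplies the number of product states by $M$. In the worst case, it therefore saves iterations without reducing the product of horizon and state count. Flagging mistakes reduces that product.

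The construction assumes that the designer knows the distances $d(s)$. The lower bounds concern horizon and value precision, and are not sample complexity bounds for arbitrary learners.

### 6.3 Future Works

Corollary 4.3 leaves a factor $O(\log^3D)$. Stochastic transitions remain open, as does the joint effect of memory and constant reward density when the number of actions is bounded.

## Appendix A. Proofs of Sections 4 and 5

### A.1 Proof of Theorem 4.1 and Proposition 5.1

**Events.** For $\theta\in\{0,\dots,h-1\}$, put $x(s)=D-d(s)+\theta$. Call a correct move a *gate* if $h\mid x(s_a)$. Each correct move is a gate for exactly one $\theta$. Fix $\theta$ so that at most a fraction $1/h$ of the correct moves are gates.

The *block* of a nonterminal state is $\beta(s)=\lfloor x(s)/h\rfloor$. We have $0\le\beta(s)<2^L\le4D/h$. A mistake never increases $x$.

Apply Lemma B.1 to the pairs $(\beta(s_a),\beta(s))$ of all mistakes that change block. It gives a labeling $u$ with

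$$K\le16L^2(D/h)^{1-2\varepsilon}$$

labels, and $K\le4D/h$ if $\varepsilon=0$. Flag the block-changing mistakes with $u(\beta(s_a))\ge u(\beta(s))$. They are at most a fraction $\varepsilon$ of all mistakes. The events are the gates, the flagged mistakes and the terminal moves.

**Ranks.** Put $B=h\lceil K/M\rceil$. For nonterminal $s$, define

$$\rho(s)=h\,u(\beta(s))+(x(s)\bmod h),\qquad \mu(s)=\lfloor\rho(s)/B\rfloor,\qquad \Phi(s)=\gamma^{B-(\rho(s)\bmod B)}.$$

Then $\mu(s)\in\{0,\dots,M-1\}$ and $\gamma^B\le\Phi(s)\le1$. Set $\Phi=0$ on terminal states. Two facts follow.

1. A correct non-event move stays in its block and raises $\rho$ by one. Since $h\mid B$, it satisfies $\mu(s_a)=\mu(s)$ and $\gamma\Phi(s_a)=\Phi(s)$.
2. An unflagged mistake satisfies $\rho(s_a)\le\rho(s)$.

**Rewards and memory.** Let $m_0=\mu(s_0)$. Every event with a nonterminal successor sets the memory to $\mu(s_a)$. Every event pays $r=q-\gamma\Phi(s_a)$, where

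$$q(m,s,a)=\begin{cases}\Phi(s)&\text{if the move is correct and }m=\mu(s),\\ \gamma^B&\text{if the move is correct and }m\ne\mu(s),\\ 0&\text{if the move is a mistake.}\end{cases}$$

Thus $|r|\le1$.

**The optimal value.** Consider an auxiliary discounted problem in which the first event pays $q$ and ends the episode. Let $U$ be its optimal value. Following correct moves always reaches an event with $q>0$, so $0<U\le1$ at nonterminal states.

We claim that $U(s,\mu(s))=\Phi(s)$. By fact 1, following correct moves earns $\Phi(s)$. For the reverse inequality, define

$$\Psi(s,m)=\begin{cases}\Phi(s)&\text{if }m=\mu(s),\\ \gamma^B&\text{if }m>\mu(s).\end{cases}$$

Non-event moves never increase $\mu$, so they preserve the domain $m\ge\mu(s)$. On this domain:

- A correct non-event move satisfies $\gamma\Psi(s_a,m)\le\Psi(s,m)$, by fact 1.
- An unflagged mistake satisfies $\Psi(s_a,m)\le\Psi(s,m)$. Indeed, either the left side is $\gamma^B$, or $\mu(s_a)=\mu(s)=m$ and fact 2 applies.
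- An event satisfies $q(m,s,a)\le\Psi(s,m)$.

Chaining these inequalities along any walk gives $U\le\Psi$, which proves the claim.

At every event, the reward plus $\gamma$ times the value of $U$ at the successor therefore equals $q$. So $U$ solves the Bellman equation of the actual design, and $V^*=U$.

**The gap.** Correct moves preserve the condition $m=\mu(s)$. At such a state, a flagged mistake has $Q^*=0$, and an unflagged mistake has $Q^*\le\gamma\Phi(s)$. The gap is therefore at least $(1-\gamma)\Phi(s)\ge(1-\gamma)\gamma^B$. This proves Theorem 4.1.

Since $V^*>0$ at every nonterminal product state, an optimal policy cannot avoid events forever. Its first event ends the episode or restores $m=\mu(s)$. This proves the recovery claim of Section 5.

**Proposition 5.1.** Use the same construction with $u\equiv0$, $M=1$, $B=h$ and $\gamma=1/2$. Exactly the block-changing mistakes are flagged. For uniform $\theta$, the expected fraction of gates is $1/h$, and the expected fraction of flagged mistakes is at most $b/h$. By Markov's inequality, some $\theta$ keeps them at most $2/h$ and $2b/h$, respectively. ∎

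### A.2 Ladders

A *ladder* has states $0,\dots,D$, initial state $0$ and terminal state $D$. Each $x<D$ has exactly one *forward* move to $x+1$. Its other moves, if any, lead to states at most $x$, so they are mistakes.

Fix integers $p,n\ge1$ with $np<D$. For $1\le i\le n$, *site* $i$ is the state $ip$. Given a design, call a pair $(j,i)$ with $j>i$ *open* if an event-free walk of at most $p$ steps leads from site $j$ to site $i$. Otherwise call it *broken*. Put

$$W=\sum_{(j,i)\text{ broken}}\frac1{j-i}.$$

A site $y\in\{4,\dots,n-1\}$ is *clean* if none of the forward moves between sites $y-3$ and $y+1$ is an event. Let $Y$ be the set of clean sites. Each event spoils at most four sites.

**Lemma A.1.** If $Y\neq\emptyset$, every correct design with $M$ memory states satisfies

$$2M(T/p+3)\ge e^{-7}|Y|\exp(-2W/|Y|).$$

*Proof.* Let $m(y)$ be the memory on reaching site $y$ by forward moves, and put $v(y)=V^*(yp,m(y))$. Forward moves are optimal along this path. For clean $y$, the memory is constant from site $y-3$ to site $y+1$, and

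$$v(y-3)=\gamma^{3p}v(y),\qquad v(y+1)=\gamma^{-p}v(y).$$

Define $\sigma(y)=y-3$ if $v(y)>0$, and $\sigma(y)=y+1$ otherwise. This map is injective on $Y$: it is a translation in each case, and $v(\sigma(y))>0$ exactly when $v(y)>0$.

Put $\eta=\gamma^p\Delta$. The *level* of $y$ is $-1$ if $|v(y)|<\eta$, and otherwise

$$\Big\lfloor\tfrac1p\log_{1/\gamma}\big(|v(y)|/\eta\big)\Big\rfloor\le T/p+1.$$

Partition $Y$ by memory, by level, and by whether $v(y)>0$. There are at most $2M(T/p+3)$ classes.

Suppose that $x,y$ share a class and that $(\sigma(y),z)$ and $(z,x)$ are both open. Then an event-free walk of length $t\le2p$ leads from site $\sigma(y)$ to site $x$, with memory $m(y)=m(x)$ throughout. It makes $j<p$ forward moves before its first mistake.

At that mistake, $V^*=\gamma^{-j}v(\sigma(y))$ and $Q^*\ge\gamma^{t-j}v(x)$. Correctness gives

$$v(\sigma(y))\ge\eta+\gamma^tv(x).$$

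In a positive class, this implies $v(y)\ge\eta+\gamma^{-p}v(x)$. In a nonpositive class, it implies $|v(x)|\ge\eta+\gamma^{-p}|v(y)|$. Either inequality forces different levels, a contradiction. Lemma B.3 now applies. ∎

### A.3 Proof of Theorem 4.2

Put $p=\lceil h/\ln D\rceil\le 2h/\ln D$ and $n=\lfloor(D-1)/p\rfloor$. For large $D$,

$$n\ge\frac{D\ln D}{3h}\ge\frac{\ln D}3. \tag{A.1}$$

Build a ladder with $\lceil n/(j-i)\rceil$ mistakes from site $j$ to site $i$ for every $j>i$, and no other mistakes. At most $n(\ln n+2)$ mistakes leave any site, and at most that many enter it. Their total number lies between $n^2(\ln n-1)$ and $n^2(\ln n+2)$.

If a pair is broken, all of its mistakes are flagged. Hence $W\le\varepsilon n(\ln n+2)$. By (A.1), the number of sites outside $Y$ is at most

$$4+4D/h\le24n/\ln D.$$

Since $n\le D$, it follows that $2W/|Y|\le2\varepsilon\ln n+O(1)$. Therefore

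$$|Y|\exp(-2W/|Y|)\ge cn^{1-2\varepsilon}. \tag{A.2}$$

Lemma A.1 gives $T+3p\ge c\,p\,n^{1-2\varepsilon}/M$.

Next we show that $T\ge p$. At least $\frac12n^2(\ln n-1)$ mistakes are unflagged. At most $48n^2(\ln n+2)/\ln D$ mistakes have an endpoint outside $Y$. For large $D$, some unflagged mistake therefore leads from a clean site $j$ to a clean site $i$.

The $p$ forward moves after each of these sites are event-free. With $m=m(j)$, this gives

$$V^*(jp,m)\le\gamma^p\|V^*\|,\qquad V^*(ip,m)\ge-\gamma^p\|V^*\|.$$

So $\Delta\le2\gamma^p\|V^*\|$, which means $T\ge p$.

Combining the two bounds gives $T\ge c\,p\,(1+n^{1-2\varepsilon}/M)$. Finally, $p\ge h/\ln D$ and $n\ge D/h$. ∎

### A.4 Proof of Theorem 4.4

Use the ladder of Appendix A.3 for $h=\ln D$, so that $p=1$. Any design with larger $h$ meets this budget too. The estimate (A.2) used only the budget, so it holds here.

Partition $Y$ by $m(y)$ and $\lfloor V_k(y,m(y))/\Delta\rfloor$. There are at most $2M(1+\|V_k\|/\Delta)$ classes. Put $\sigma(y)=y-2$.

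Suppose that $x,y$ share a class with memory $m$, and that $(y-2,z)$ and $(z,x)$ are open. The forward move is greedy for $Q_k$ at $(y-1,m)$. Hence the forward move at $(y-2,m)$ has

$$Q_{k+1}=\gamma V_{k+1}(y-1,m)=\gamma^2V_k(y,m).$$

The unflagged mistake from $y-2$ to $z$ has

$$Q_{k+1}=\gamma V_{k+1}(z,m)\ge\gamma^2V_k(x,m).$$

Thus $V_k(y,m)-V_k(x,m)\ge\Delta$, which is impossible within a class. Lemma B.3 and (A.2) give the first claim. The second follows from $\|V_k\|\le k$. ∎

### A.5 Proof of Theorem 4.5

Give each state $x<D$ its forward move and one mistake, leading to

$$\max\{0,\ x+1-L\,2^{\,x\bmod L}\}.$$

Take $p=L$ and $n=\lfloor(D-1)/L\rfloor-1$.

For sites $j>i$, put $\ell=j-i+1<2^L$. Define an $L$-step walk from $jL$ that takes the mistake at step $t\in\{0,\dots,L-1\}$ exactly when bit $t$ of $\ell$ is one. After $t$ steps, its position is

$$jL+t-L(\ell\bmod2^t).$$

These positions lie between $(i-1)L\ge0$ and $(n+1)L<D$. So the walk is never truncated at $0$ and never terminates. It ends at $iL$.

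For fixed $\ell$, the starting state of a step determines $t$ by its residue modulo $L$, and then determines $j$. Each event therefore lies on at most one of these walks for each value of $j-i$. For large $D$,

$$W\le\frac D{L^2}(1+\ln n)\le\frac DL,\qquad |Y|\ge n-4-\frac{4D}{L^2}\ge\frac D{2L}.$$

Lemma A.1 gives $2M(T/L+3)\ge e^{-11}D/(2L)$. ∎

### A.6 Proof of Theorem 4.6

Start with a corridor $0,\dots,D$ that has only forward moves. Let $n=\lfloor(D-1)/2\rfloor$, let site $j$ be the state $2j$, and put $A=n(\ln n+2)$. Add two kinds of gadgets, each with new states.

- For each $j>i$, add $\lceil n/(j-i)\rceil$ *order gadgets*. Each has correct moves $w\to w'\to2j$ and a mistake $w\to2i$.
- For each $j$, add $\lceil4\varepsilon A\rceil$ *sign gadgets*. Each has a correct move $w\to2j$ and a mistake $w\to w$.

The depth is $D$, and there are at most $nA(1+4\varepsilon+1/A)$ mistakes. So there are at most $\varepsilon'nA$ charged events, where

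$$\varepsilon'=\varepsilon(1+4\varepsilon+1/A)\le3\varepsilon.$$

An event-free sign gadget gives $(1-\gamma)\gamma V^*(2j)\ge\Delta$, and hence $V^*(2j)\ge\Delta$. Let $\theta$ be the fraction of sites with $V^*(2j)<\Delta$. Their sign gadgets contain at least $4\varepsilon\theta nA$ events. Thus $\theta\le3/4$, and the order gadgets contain at most

$$(\varepsilon'-4\varepsilon\theta)nA\le\varepsilon'(1-\theta)nA$$

events.

Call $(j,i)$ open if one of its order gadgets is event-free. The broken pairs then have weight $W\le\varepsilon'(1-\theta)A$. Every open pair satisfies $V^*(2i)<\gamma V^*(2j)$.

Let $Y$ be the sites in $\{4,\dots,n-1\}$ with $V^*(2j)\ge\Delta$. Then $|Y|\ge(1-\theta)n-4$, so

$$2W/|Y|\le2\varepsilon(1+4\varepsilon)\ln n+O(1).$$

Partition $Y$ by $\lfloor\log_{1/\gamma}(V^*(2j)/\Delta)\rfloor$, which gives at most $T+1$ classes. Open pairs $(y,z)$ and $(z,x)$ imply $V^*(2x)<\gamma^2V^*(2y)$, so $x$ and $y$ cannot share a class. Lemma B.3 with $\sigma(y)=y$ finishes the proof. ∎

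## Appendix B. Auxiliary Lemmas

**Lemma B.1 (Compressing an Order).** Let $L\ge1$ and $\varepsilon\in[0,1/2]$. For every finite multiset of pairs $i<j$ in $\{0,\dots,2^L-1\}$, there is a labeling $u$ with values in $\{0,\dots,K-1\}$, where

$$K\le4L^2\,2^{(1-2\varepsilon)L},$$

such that $u(i)\ge u(j)$ for at most a fraction $\varepsilon$ of the pairs. For $\varepsilon=0$, one may take $K=2^L$.

*Proof.* For $\varepsilon=0$, use the identity. Otherwise put $w=\lfloor2\varepsilon L^2/(L+1)\rfloor$, so that $2\varepsilon L-2\le w<L$.

Choose a uniformly random cyclic interval of $w$ bit positions. It consists of at most two runs of consecutive positions. In each binary expansion, replace each run by its image under a uniformly random function into $\{0,\dots,L-1\}$. Use one independent function for each run. Order the resulting strings lexicographically, most significant entry first. There are at most $L^22^{L-w}$ possible strings.

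Consider the most significant bit at which $i<j$ differ. If it lies outside the interval, then $u(i)<u(j)$. If it lies in a run, all earlier entries agree, and the two images of that run are independent and uniform. In that case $u(i)\ge u(j)$ with probability at most $(L+1)/(2L)$.

Each pair therefore fails with probability at most $w(L+1)/(2L^2)\le\varepsilon$. Some outcome has at most this fraction of failures. ∎

**Lemma B.2 (A Harmonic Inequality).** For $Z\subseteq\{1,\dots,n\}$ and $2\le x\le n$, define

$$G_Z(x)=\sum_{\substack{z\in Z\\ z\le x-2}}\frac1{x-1-z}+\sum_{\substack{z\notin Z\\ x<z\le n}}\frac1{z-x}.$$

Every nonempty $X\subseteq\{2,\dots,n\}$ satisfies $\sum_{x\in X}G_Z(x)\ge|X|(\ln|X|-5)$.

*Proof.* **Step 1: an identity.** With $z$ ranging over $\{1,\dots,n\}$, the polynomial

$$f(t)=\prod_{z\in Z}(t-z)\prod_{z\notin Z}(t-z+1)$$

is monic of degree $n$. Interpolate it at $0,\dots,n$ and compare leading coefficients. This gives $\sum_{i=0}^nP(i)=1$, where

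$$P(i)=\frac{f(i)}{\prod_{0\le j\le n,\ j\ne i}(i-j)}=\prod_{\substack{z\in Z\\ z\le i}}\frac{i-z}{i-z+1}\ \prod_{\substack{z\notin Z\\ z>i}}\frac{z-i-1}{z-i}\ \ge0.$$

Suppose $x-1\notin Z$ and $x\in Z$. Then every factor of $P(x-1)$ has the form $t/(t+1)\ge e^{-1/t}$ with $t\ge1$, so $P(x-1)\ge e^{-G_Z(x)}$.

If this holds for all $x\in X$, then $\sum_{x\in X}e^{-G_Z(x)}\le1$. Jensen's inequality gives

$$\sum_{x\in X}G_Z(x)\ge|X|\ln|X|. \tag{B.1}$$

**Step 2: removing the condition.** Split $X$ into at most eight parts according to the parity of $x$, whether $x\in Z$, and whether $x-1\in Z$. Treat each part $X'$ separately.

If $X'$ is disjoint from $Z$, add it to $Z$. For each pair $x<y$ in $X'$, at distance $t\ge2$, this raises $G(y)$ by $1/(t-1)$ and lowers $G(x)$ by $1/t$. The sum of $G$ over $X'$ rises by at most

$$|X'|\sum_{t\ge2}\Big(\frac1{t-1}-\frac1t\Big)=|X'|.$$

Next, if $X'-1$ is contained in $Z$, remove it. By parity, this does not affect the membership of $X'$. For each pair, it raises $G(x)$ by $1/(t-1)$ and lowers $G(y)$ by $1/t$. The sum again rises by at most $|X'|$.

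Now (B.1) applies to $X'$. For the original $Z$, we obtain $\sum_{x\in X'}G_Z(x)\ge|X'|(\ln|X'|-2)$. Summing over the parts and using convexity gives at least $|X|(\ln(|X|/8)-2)$. ∎

**Lemma B.3 (Two-Step Connections).** Declare each pair $(j,i)$ with $1\le i<j\le n$ open or broken, and let $W=\sum_{\text{broken}}1/(j-i)$. Partition a nonempty set $Y\subseteq\{4,\dots,n-1\}$ into $J$ classes. Let $\sigma$ be injective on $Y$, with $y-3\le\sigma(y)\le y+1$.

Suppose there are no $x,y$ in a common class and no $z$ for which $(\sigma(y),z)$ and $(z,x)$ are both open. Then

$$J\ge e^{-7}|Y|\exp(-2W/|Y|).$$

*Proof.* Give the pair $(j,i)$ weight $1/(j-i)$. Let $\mathrm{in}(x)$ be the total weight of broken pairs $(z,x)$, and let $\mathrm{out}(x)$ be the total weight of broken pairs $(x,z)$. For a class $X$, put

$$Z=\{z:\ (z,x)\text{ is open for some }x\in X\}.$$

Fix $x\in X$. If $z>x$ and $z\notin Z$, then $(z,x)$ is broken. So the second sum in $G_Z(x)$ is at most $\mathrm{in}(x)$.

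If $z\in Z$ and $z<\sigma(x)$, then $(\sigma(x),z)$ is broken by hypothesis. We claim that the first sum in $G_Z(x)$ is at most $\mathrm{out}(\sigma(x))+2$.

- If $\sigma(x)\le x-1$, each term with $z<\sigma(x)$ is at most $1/(\sigma(x)-z)$. The other terms total at most $1+\frac12$.
- If $\sigma(x)\in\{x,x+1\}$, every term has $z<\sigma(x)$. Replacing the denominators by $\sigma(x)-z$ loses at most $\sum_{t\ge1}\big(\frac1t-\frac1{t+2}\big)=\frac32$.

Lemma B.2 now gives

$$\sum_{x\in X}\big[\mathrm{in}(x)+\mathrm{out}(\sigma(x))\big]\ge|X|(\ln|X|-7).$$

Sum this over the classes. Since $\sigma$ is injective, the left side is at most $2W$. By convexity, the right side is at least $|Y|(\ln(|Y|/J)-7)$. Rearranging proves the lemma. ∎
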